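# Controlled Query Evaluation with Epistemic Dependencies and One-to-One Keys: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In Controlled Query Evaluation (CQE) with epistemic dependencies, a query is answered positively when every optimal conjunctive-query censor entails it. For DL-Lite$_\mathcal R$ ontologies this problem is known to be coNP-complete in data complexity, and first-order rewritable for acyclic policies. We study it in the presence of keys, i.e., functional roles, which let a user link answers that were released separately. We show that it becomes undecidable, already for a fixed policy, a fixed ground atomic query, and a TBox that only declares two roles one-to-one. With a third functional role, the policy can be taken acyclic.

We then determine decidability for every TBox consisting of one-to-one roles between disjoint sorts. The data complexity is coNP-complete if the graph of sorts and roles is a forest, and in coNEXPTIME if each connected component has at most one cycle. In all other cases the problem is undecidable for some policy. The coNP bound extends to all DL-Lite$_\mathcal A$ TBoxes whose keys cannot be chained cyclically.

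## 1 Introduction

Controlled Query Evaluation (CQE) protects the data behind a query interface by withholding answers from which a user could derive confidential information [Biskup and Bonatti, 2004; Cuenca Grau et al., 2015]. Cima et al. [2024] proposed to write the protection policy with *epistemic dependencies* (EDs), which originate in [Console and Lenzerini, 2020]. For instance,

$$\delta=\forall x\,\big(K\,\mathsf{Patient}(x)\to K\,\mathsf{Consent}(x)\big)$$

lets a user know that someone is a patient only if the user also knows that this person has consented.

The semantics rests on *optimal CQ-censors* [Lembo et al., 2019]. These are the maximal sets of entailed Boolean conjunctive queries (BCQs) that can be released together in compliance with the policy. A query is *SC-entailed* if every optimal censor entails it, and *IC-entailed* if their intersection does. For DL-Lite$_\mathcal R$, Cima et al. proved both problems coNP-complete in data complexity, and in AC$^0$ for acyclic policies. They left other ontology languages for future work.

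DL-Lite$_\mathcal R$ cannot declare keys, although keys are the usual way of attaching anonymous facts to names. Neither of the answers

$$q_1=\mathsf{ssn}(\mathsf{ann},\mathsf c),\qquad q_2=\exists x\,(\mathsf{ssn}(x,\mathsf c)\wedge\mathsf{Patient}(x))$$

violates $\delta$. Yet a user who knows that a social security number belongs to one person infers from them that Ann is a patient. A censor therefore has to reason with keys.

One might expect this to cost nothing. The logics DL-Lite$_\mathcal F$ and DL-Lite$_\mathcal A$ provide functional roles, and over a consistent ground ABox functionality does not even affect query answers [Calvanese et al., 2007; Poggi et al., 2008]. However, a censor consists of existentially quantified sentences, and keys identify their variables. Releasing one more atom can set off an arbitrarily long cascade of identifications. We show that such a cascade can verify the computation of a Turing machine.

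Earlier undecidability results in the area use other resources. Cuenca Grau et al. [2015] prove that the existence of an optimal view is undecidable for Datalog ontologies. Query answering is undecidable when keys interact with inclusion dependencies [Calì et al., 2003]. Our basic TBox has neither rules nor inclusions, and its chase always terminates. Linkage and disclosure have also been studied for a given anonymised dataset [Cuenca Grau and Kostylev, 2019] and for given mappings under source constraints [Benedikt et al., 2019]. We know of no earlier result on reasoning over all optimal CQ-censors in the presence of keys.

Our results concern SC- and IC-entailment of unions of BCQs (BUCQs). A *key schema* is a graph of one-to-one roles between disjoint sorts. Its *rank* is the largest number of independent cycles in a connected component.

- For every key schema of rank at least two, both problems are $\Pi^0_1$-complete for some fixed policy and fixed ground atom, with the ABox as the only input. Two one-to-one roles suffice. With one further functional role the policy is acyclic, so keys alone move the problem from AC$^0$ to undecidability (Section 5.1).
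- For every DL-Lite$_\mathcal A$ TBox with acyclic keys, and in particular for rank zero, both problems are coNP-complete in data complexity (Section 5.2).
- For rank one, both problems are decidable, by a reduction to arithmetic with divisibility (Section 5.3).

| TBox | Policy | Data complexity |
|---|---|---|
| DL-Lite$_\mathcal R$ [Cima et al., 2024] | acyclic / arbitrary | in AC$^0$ / coNP-complete |
| DL-Lite$_\mathcal A$ with acyclic keys | arbitrary | coNP-complete |
| Key schema of rank 1 | arbitrary | coNP-hard, in coNEXPTIME |
| Key schema of rank $\ge 2$ | arbitrary | $\Pi^0_1$-complete |
| Rank $\ge2$ and one more functional role | acyclic | $\Pi^0_1$-complete |

*Table 1: SC- and IC-entailment. Upper bounds hold for all policies and BUCQs, lower bounds for some.*

The longer proofs are in the appendix.

## 2 Preliminaries

We use unary predicates (*concepts*), binary predicates (*roles*), constants interpreted as standard names, and labeled nulls. An *ABox* is a finite set of atoms over constants and nulls, the nulls being existentially quantified. We identify a BCQ with the corresponding ABox. A finite set of BCQs is identified with the union of these ABoxes, with nulls renamed apart. We write $R^-(u,v)$ for $R(v,u)$.

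A *basic role* is a role name or its inverse. A *basic concept* is a concept name or $\exists R$ for a basic role $R$. A DL-Lite$_\mathcal R$ TBox consists of inclusions and disjointness axioms between basic concepts and between basic roles. A DL-Lite$_\mathcal A$ TBox $\mathcal T$ may also contain assertions $(\mathsf{funct}\,R)$, provided that neither $R$ nor $R^-$ is the right-hand side of a role inclusion. We call such a basic role $R$ a *key*. A role is *one-to-one* if it and its inverse are keys. By $\mathit{Cons}(X)$ we denote the set of BCQs entailed by $\mathcal T\cup X$.

A *congruence* of an ABox $X$ is an equivalence $\sim$ on its terms such that, for each key $R$,

$$R(u,v),\,R(u',v')\in X\ \text{ and }\ u\sim u'\quad\text{imply}\quad v\sim v'.$$

The quotient of $X$ by its least congruence is $\mathit{fold}(X)$. We call $X$ *folded* if that congruence is the identity. If $\mathcal T\cup X$ is consistent, no two constants are identified, and $X$ and $\mathit{fold}(X)$ are equivalent under $\mathcal T$.

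Applying the results of [Calvanese et al., 2007; Poggi et al., 2008] to $\mathit{fold}(X)$, with its nulls read as distinct constants, gives the following.

**Proposition 1.** *Let $\mathcal T$ be a DL-Lite$_\mathcal A$ TBox, $X$ an ABox consistent with $\mathcal T$, and $q$ a BUCQ.*

1. *$\mathcal T\cup X\models q$ iff $q$ holds in the canonical model, obtained by chasing $\mathit{fold}(X)$ with the inclusions. In particular, $q$ is entailed iff one of its disjuncts is.*
2. *$\mathcal T\cup X\models q$ iff $\mathit{fold}(X)\models\mathit{PerfectRef}(q,\mathcal T)$. This rewriting is a computable BUCQ whose disjuncts are no longer than the longest disjunct of $q$.*
3. *Entailment is in NP in combined complexity.*

Our infinite sets of BCQs will mention only finitely many constants. For such sets, standard names amount to the unique name assumption, so compactness applies.

A *graph* is a set of atoms whose roles are one-to-one. Walks may traverse edges backwards, and cycles are undirected. The *label* of a walk is the word of basic roles that it reads. A word is *reduced* if no letter is next to its inverse. We use two standard facts on foldings [Stallings, 1983].

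**Proposition 2.**

1. *Suppose that the inverse of every key is a key. Two terms are identified in $\mathit{fold}(X)$ iff they are joined by a walk along key atoms whose label cancels to the empty word.*
2. *Let a connected folded graph map homomorphically to a graph $X'$. If $X'$ is a tree, the map is injective. If $X'$ has at most one cycle, so has the source.*

## 3 Framework

The first two definitions are those of [Cima et al., 2024], applied to DL-Lite$_\mathcal A$.

**Epistemic dependencies.**

**Definition 1.** An *ED* is a sentence $\forall\vec x_1,\vec x_2\,(Kq_b(\vec x_1,\vec x_2)\to Kq_h(\vec x_2))$. Its *body* $q_b$ and *head* $q_h$ are conjunctive queries, and the head may be $\bot$. A *policy* $\mathcal P$ is a finite set of EDs. We write $\mathcal T\cup X\models_{\mathsf{EQL}}\mathcal P$ if, whenever $\mathcal T\cup X$ entails the body of an ED instantiated with constants, it also entails the corresponding head.

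Draw an edge from each body predicate to each head predicate of an ED, and from the left to the right predicate of each inclusion. The policy is *acyclic* if no cycle uses an edge of the first kind.

**Censors and entailment.**

**Definition 2.** A *CQE instance* is a triple $\mathcal E=\langle\mathcal T,\mathcal A,\mathcal P\rangle$ with $\mathcal T\cup\mathcal A$ consistent and $\mathcal T\models_{\mathsf{EQL}}\mathcal P$. A *censor* is a set $\mathcal C\subseteq\mathit{Cons}(\mathcal A)$ with $\mathcal T\cup\mathcal C\models_{\mathsf{EQL}}\mathcal P$. It is *optimal* if it is maximal under inclusion. For a BUCQ $q$:

- $\mathcal E\models_{\rm SC}q$ if $\mathcal T\cup\mathcal C\models q$ for all optimal censors $\mathcal C$;
- $\mathcal E\models_{\rm IC}q$ if $\mathcal T\cup\mathcal C_{int}\models q$, where $\mathcal C_{int}$ is the intersection of the optimal censors.

Only instantiations of EDs with constants of $\mathcal A$ matter. We call them *ground EDs*, and for a fixed policy there are polynomially many. Let $\mathit{cl}(X)$ be the least superset of $X$ that contains the head of each ground ED whose body it entails under $\mathcal T$. Call $X$ *safe* if $\mathit{cl}(X)\subseteq\mathit{Cons}(\mathcal A)$.

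A set $X\subseteq\mathit{Cons}(\mathcal A)$ is unsafe iff it has a *refutation*. This is a sequence of distinct ground EDs $K\beta_j\to K\eta_j$, for $1\le j\le r$, such that

$$\mathcal T\cup X\cup\{\eta_1,\dots,\eta_{j-1}\}\models\beta_j\quad\text{for all }j,$$

and $\eta_r$ is the only head outside $\mathit{Cons}(\mathcal A)$.

By compactness, unions of chains of censors are censors. Hence a set is safe iff it lies in an optimal censor. Optimal censors are closed under entailment, because $\mathit{Cons}(\mathcal C)$ is a censor whenever $\mathcal C$ is. By Proposition 1(1), a BUCQ is therefore IC-entailed iff one of its disjuncts is SC-entailed. So it suffices to study SC-entailment. The next notion adapts the clashes of Cima et al.

**Definition 3.** A *witness* against a BUCQ $q$ is a folded, possibly empty, ABox $D$ such that

- **(W1)** $\mathcal T\cup\mathcal A\models D$;
- **(W2)** $\mathcal T\cup D\models_{\mathsf{EQL}}\mathcal P$;
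- **(W3)** $D\cup q_i$ is unsafe for every disjunct $q_i$ of $q$.

**Lemma 1.** *$\mathcal E\not\models_{\rm SC}q$ iff there is a witness against $q$.*

*Proof.* A witness is safe by (W1) and (W2), so it lies in an optimal censor. By (W3), this censor entails no disjunct of $q$, and thus does not entail $q$.

Conversely, let $\mathcal C$ be an optimal censor that does not entail $q$. By maximality, $\mathcal C\cup\{q_i\}$ has a refutation for every disjunct $q_i\in\mathit{Cons}(\mathcal A)$. By compactness, one finite set $\mathcal C_0\subseteq\mathcal C$ suffices for all these refutations. Then $\mathit{fold}(\mathit{cl}(\mathcal C_0))$ is a witness. ∎

Being a witness is decidable by Proposition 1. Thus SC- and IC-entailment are in $\Pi^0_1$ for all of DL-Lite$_\mathcal A$.

**Key schemas.**

**Definition 4.** A *key schema* is a finite directed multigraph $G$ whose vertices are concept names (*sorts*) and whose edges are distinct role names. The TBox $\mathcal T_G$ declares distinct sorts disjoint and contains, for each edge $R$ from $S$ to $S'$,

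$$(\mathsf{funct}\,R),\qquad(\mathsf{funct}\,R^-),\qquad\exists R\sqsubseteq S,\qquad\exists R^-\sqsubseteq S'.$$

The *rank* of $G$ is the maximum of $\#\text{edges}-\#\text{vertices}+1$ over its connected components.

**Example 1.** Suppose that persons have three one-to-one identifiers: a tax code, a health code and a staff code. If the identifiers range over three disjoint sorts, the rank is 0. If they range over one common sort of codes, the rank is 2.

## 4 Confidentiality preservation

We first check that keys cannot simply be ignored when computing answers, as they are in ordinary query answering.

**Example 2.** Let $\mathcal A=\{\mathsf{ssn}(\mathsf{ann},\mathsf c),\mathsf{Patient}(\mathsf{ann})\}$ and $\mathcal P=\{\delta\}$. With the empty TBox there is one optimal censor, consisting of the entailed BCQs that do not contain the atom $\mathsf{Patient}(\mathsf{ann})$. It releases both $q_1$ and $q_2$, so a user who knows the key learns the secret. If the TBox declares $\mathsf{ssn}$ one-to-one, each of $q_1,q_2$ is a witness against the other, and neither is released.

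Once the keys are in the TBox, the indistinguishability guarantee of [Biskup and Weibert, 2008] holds. The argument is the one given by Cima et al. for DL-Lite$_\mathcal R$.

**Proposition 3.** *For every DL-Lite$_\mathcal A$ CQE instance $\langle\mathcal T,\mathcal A,\mathcal P\rangle$ and finite set $\mathcal Q$ of BUCQs, there is an ABox $\mathcal A'$ with $\mathcal T\cup\mathcal A'\models_{\mathsf{EQL}}\mathcal P$ such that $\langle\mathcal T,\mathcal A',\mathcal P\rangle$ IC-entails the same members of $\mathcal Q$.*

*Proof.* The set $\mathcal C_{int}$ is closed under entailment and under the ground EDs. Choose a finite $X\subseteq\mathcal C_{int}$ containing a disjunct of each IC-entailed member of $\mathcal Q$, and let $\mathcal A'=\mathit{cl}(X)\subseteq\mathcal C_{int}$. Then $\mathcal T\cup\mathcal A'\models_{\mathsf{EQL}}\mathcal P$. So $\mathit{Cons}(\mathcal A')$ is the only optimal censor of the new instance, and it entails the same members of $\mathcal Q$ as $\mathcal C_{int}$. ∎

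It remains to ask whether these answers can be computed.

## 5 Algorithms and complexity results

Our main result is the following dichotomy. It follows from Theorems 2–4 below.

**Theorem 1.** *Let $G$ be a key schema. SC- and IC-entailment of BUCQs under $\mathcal T_G$ are decidable iff $G$ has rank at most 1. Their data complexity is coNP-complete for rank 0, in coNEXPTIME for rank 1, and $\Pi^0_1$-complete for every higher rank.*

### 5.1 Two cycles

We first write computations as words with a constraint between positions at a fixed distance. We then show that folding can verify such a word, using many one-to-one roles. Finally, we encode these roles in the schema and supply the policy.

**Computations.** Fix a Turing machine $M$ with a $\Sigma^0_1$-complete halting set. Let $S$ consist of the numbers $p^j$, with $j\ge1$, such that $p$ is the $k$-th prime and $M$ halts on $k$ within $j$ steps. Membership of $N$ in $S$ is decidable in space $O(N)$.

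A cellular automaton on a bounded array can simulate a deterministic linear bounded automaton [Smith, 1972]. So there are a finite alphabet $\Gamma\supseteq\{0,\#,\checkmark\}$ and a rule $\Phi:\Gamma^3\to\Gamma$, with $\Phi(t,\#,t')=\#$, such that $\checkmark$ appears in the evolution of $\#0^{N-1}\#$ iff $N\in S$. By duplicating the symbol $0$, we may assume that $\Phi$ never outputs $0$. We add a symbol $\triangleright$, which $\Phi$ reads as $\#$ and never outputs.

A *helix of width* $N\ge2$ is a word $t_0\cdots t_m$, with $m\ge N$, such that

$$t_0\cdots t_N=\triangleright\,0^{N-1}\#,\qquad t_{i+N}=\Phi(t_{i-1},t_i,t_{i+1})\quad(1\le i\le m-N).$$

It is *accepting* if it contains $\checkmark$. A helix lists successive configurations separated by $\#$, so an accepting helix of width $N$ exists iff $N\in S$. This proves the next lemma.

**Lemma 2.** *$M$ halts on $k$ iff some accepting helix has a width divisible by the $k$-th prime.*

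**Verification by folding.** Let $\Sigma=\{h,e\}\cup\{v_t\mid t\in\Gamma\}$ be one-to-one roles. A *$\Sigma$-graph* has edges with roles in $\Sigma$, two concepts $\mathsf{Mark}$ and $\mathsf{Acc}$, and a distinguished vertex $b$. Isolated vertices are allowed.

In a folded $\Sigma$-graph, $z\cdot w$ is the vertex reached from $z$ along the word $w$. If it exists, we say that $z$ *reads* $w$. We use three further terms:

- A vertex has *symbol* $t$ if it reads $v_t$.
- A vertex is *active* if it is $b$, carries $\mathsf{Mark}$, or is incident with an $e$-edge.
- A vertex is a *root* if it is $b$ or reads $e^-v_t$ for some $t$.

**Definition 5.** A folded $\Sigma$-graph is *legal* if it satisfies the following conditions. Each condition applies only when the vertices and symbols that it mentions exist.

**(L1)** No vertex has two symbols, and no vertex has incoming edges $v_t$ and $v_{t'}$ with $t\ne t'$.

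**(L2)** For every vertex $z$:

- (a) The symbol of $b$ is $\triangleright$. If $z$ carries $\mathsf{Acc}$, its symbol is $\checkmark$.
- (b) If $z$ has symbol $\triangleright$, it does not read $h^-$. If $z\cdot h$ has symbol $0$, the symbol of $z$ is $\triangleright$ or $0$.
- (c) The symbol of $z\cdot v_\triangleright$ is $\#$, and that of $z\cdot v_\triangleright h^-$ is $0$.
- (d) If $z\cdot h^-,\ z,\ z\cdot h$ have symbols $t,t',t''$, the symbol of $z\cdot v_{t'}$ is $\Phi(t,t',t'')$.

**(L3)** An active vertex reads no reduced $e$-free word of length 5. No $e$-free word of length at most 4 leads from an active vertex to a vertex carrying $\mathsf{Acc}$.

**(L4)** The vertex $b$ does not read $e^-$. For every root $r$, the vertex $r\cdot he$ reads neither $h$ nor any $v_t$. Moreover, the vertices below read only the listed letters, and only the first may carry $\mathsf{Mark}$.

| Vertex | Letters it may read |
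|---|---|
| $r$ | $e^-$, $h$, any $v_t$ |
| $r\cdot h$ | $h^-$, $e$, $e^-$ |
| $r\cdot v_t$ | $v_t^-$, $h$ |
| $r\cdot v_th$ | $h^-$, any $v_{t'}^-$ |
| $r\cdot v_thv_{t'}^-$ | $v_{t'}$, $e$ |

Every violation is a match of one of finitely many BCQs. So there is a finite set $\mathcal F$ of BCQs, with no constant other than $b$, such that a folded $\Sigma$-graph is legal iff it satisfies no member of $\mathcal F$.

For a vertex $x$ of $D$, let $D/x$ be the quotient of $D$ by the least congruence containing $(b,x)$. Put

$$\tau=\exists y,z\,\big(v_\triangleright(b,y)\wedge\mathsf{Mark}(y)\wedge\mathsf{Mark}(z)\wedge\mathsf{Acc}(z)\big).$$

No legal graph satisfies $\tau$, by (L3). Let $Z_n$ be the $\Sigma$-graph on $\mathbb Z/n\mathbb Z$ with $b=0$ and edges $h(i,i+1)$, in which every vertex carries both concepts and a loop for each role other than $h$.

**Lemma 3.** *Some accepting helix has a width divisible by $n$ iff there are a finite legal $\Sigma$-graph $D$ and a vertex $x$ such that $D/x\models\tau$ and some homomorphism $D\to Z_n$ maps $b$ and $x$ to $0$.*

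*Proof (sketch).* The helix is written on an $h$-path $z_0,z_1,\dots$ starting at $x$, with $v_{t_i}$ leading from $z_i$ to $z_{i+N}$. Forbidden patterns cannot force the squares of this grid to close. They are checked instead by a separate *probe*, which starts at $r_0=b$ and consists of gadgets

$$r_i\xrightarrow{h}p_i\xrightarrow{e}p_i,\qquad r_i\xrightarrow{v_t}\bullet\xrightarrow{h}\bullet\xleftarrow{v_{t'}}p'_i\xrightarrow{e}r_{i+1}.\tag{1}$$

Suppose that $r_i$ has been identified with $z_i$. If the square at $z_i$ closes, then $p_i$ and $p_i'$ are both identified with $z_{i+1}$. Functionality of $e$ then identifies $r_{i+1}$ with $z_{i+1}$, and the next check begins. Legality ensures that the cascade cannot advance in any other way. ∎

The gadget uses an equality as a signal, an idea familiar from the P-completeness proof for unification [Dwork et al., 1984]. Here the checking structure is not given, so soundness must be proved for every legal graph.

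**The CQE instance.** Let $G$ have rank at least 2. In a suitable component, choose a spanning tree $Y$ and two edges $f,g$ outside it. Write $\Sigma=\{c_1,\dots,c_k\}$.

The *hub* is the tree made of copies $Y_0,\dots,Y_k$ of $Y$, with a $g$-edge from the source of $g$ in $Y_{i-1}$ to its target in $Y_i$, for $1\le i\le k$. Let $\alpha_i$ and $\omega_i$ be the source and target of $f$ in $Y_i$, and put $o=\omega_0$. Let $u_i$ be the reduced word obtained from $f\,g^{k+i}f$ by inserting, between consecutive letters, the label of the connecting path in $Y$.

For a $\Sigma$-graph $D$, the graph $D^\sharp$ has one hub for each vertex of $D$. Each edge $c_i(y,z)$ becomes a fresh path labeled $u_i$, from $\alpha_i$ in the hub of $y$ to $\omega_i$ in the hub of $z$. The concepts of $y$ are placed on the vertex $o_y$ of its hub, and $o_b$ is the constant $b$. If $D$ is folded, so is $D^\sharp$.

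For a BCQ $\varphi$, we define $\varphi^\sharp$ in the same way, but trim each hub to the smallest subtree containing its used vertices. These are the endpoints of attached paths, and $o$ if it carries a concept or is $b$.

Let $s$ be either $f$, with $\mathcal T=\mathcal T_G$, or a fresh role, with $\mathcal T=\mathcal T_G\cup\{(\mathsf{funct}\,s)\}$. For a new constant $a$, define

$$q=s(a,b),\qquad\mathcal A_n=Z_n^\sharp\cup\{s(a,b)\},$$

$$\mathcal P=\{K\varphi^\sharp\to Kq\mid\varphi\in\mathcal F\}\cup\{K\tau^\sharp\to K\bot\}.$$

All vertices of $\mathcal A_n$ are constants. This ABox is folded and respects the sorts, and $\mathcal T$ alone entails no body. So $\langle\mathcal T,\mathcal A_n,\mathcal P\rangle$ is a CQE instance.

The heads $Kq$ are essential to the reduction. A censor that releases an illegal pattern must release $q$, so no witness contains such a pattern. After $q$ is added, the patterns created by folding are harmless.

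**Lemma 4.** *There is a witness against $q$ in $\langle\mathcal T,\mathcal A_n,\mathcal P\rangle$ iff there are $D$ and $x$ as in Lemma 3.*

**Theorem 2.** *Let $\mathcal T$ be $\mathcal T_G$ for a key schema $G$ of rank at least 2, or the TBox*

$$\{(\mathsf{funct}\,f),(\mathsf{funct}\,f^-),(\mathsf{funct}\,g),(\mathsf{funct}\,g^-)\}.$$

*There are a policy $\mathcal P$ and a ground atom $q$ such that SC- and IC-entailment of $q$ by $\langle\mathcal T,\mathcal A,\mathcal P\rangle$ are $\Pi^0_1$-complete, with a ground ABox $\mathcal A$ as the only input. If $(\mathsf{funct}\,s)$ is added for a fresh role $s$, then $\mathcal P$ can be chosen acyclic.*

*Proof.* Let $n$ be the $k$-th prime. By Lemmas 1–4, $\langle\mathcal T,\mathcal A_n,\mathcal P\rangle\models_{\rm SC}q$ iff $M$ does not halt on $k$. The two entailments coincide on BCQs, and membership in $\Pi^0_1$ was noted after Lemma 1.

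The proofs work unchanged without the sort axioms, so the schema with one sort and two loops gives the second TBox. If $s$ is fresh, it is the only head predicate and occurs in no body or inclusion. Hence $\mathcal P$ is acyclic. ∎

In particular, the positive answers cannot be enumerated, and no computable function of the ABox bounds the size of a smallest witness.

### 5.2 Acyclic keys

We turn to upper bounds, starting with a condition on arbitrary DL-Lite$_\mathcal A$ TBoxes.

**Definition 6.** Draw an edge from a key $R$ to a key $R'\ne R^-$ if some model of $\mathcal T$ has an element in both $\exists R^-$ and $\exists R'$. The TBox $\mathcal T$ has *acyclic keys* if this directed graph is acyclic.

Reduced walks in a finite forest have bounded length. So $\mathcal T_G$ has acyclic keys when $G$ has rank 0.

The *skeleton* $\mathit{sk}(D)$ consists of the atoms $R(u,v)\in D$ such that $R$ is a key and $u$ is reachable from a constant by following keys in their functional direction.

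**Lemma 5.** *Fix a DL-Lite$_\mathcal A$ TBox, a policy and a BUCQ $q$. Every witness $D$ against $q$ has a subset $D_0$, of size polynomial in $|\mathcal A|$, such that $D_0\cup\mathit{sk}(D)$ is a witness.*

*Proof.* For each disjunct $q_i\in\mathit{Cons}(\mathcal A)$, fix a refutation of $D\cup q_i$, and put $X_{ij}=\{q_i,\eta_1,\dots,\eta_{j-1}\}$. Fix a match of the rewriting of $\beta_j$ in $\mathit{fold}(D\cup X_{ij})$, and choose a preimage of each matched atom. For each ground head entailed by $\mathcal T\cup D$, also choose a match of its rewriting in $D$. Let $D_0$ collect all the chosen atoms of $D$. There are polynomially many.

Let $D_0\subseteq D'\subseteq D$. Then $D'$ is folded and satisfies (W1). It satisfies (W2), since it entails no new body and retains all entailed heads. It satisfies (W3) provided that:

> $(\ast)$ For all $i,j$, the identifications made by $\mathit{fold}(D\cup X_{ij})$ among constants and terms of $D_0\cup X_{ij}$ are also made by $\mathit{fold}(D'\cup X_{ij})$.

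The ABoxes $D$ and $X_{ij}$ share only constants. So every key atom of $D$ that leaves a term of $\mathit{sk}(D)\cup X_{ij}$ belongs to $\mathit{sk}(D)$. Since $D$ is folded, the least congruence of $\mathit{sk}(D)\cup X_{ij}$, extended by the identity, is a congruence of $D\cup X_{ij}$. Hence $(\ast)$ holds for $D'=D_0\cup\mathit{sk}(D)$. ∎

**Theorem 3.** *For every DL-Lite$_\mathcal A$ TBox with acyclic keys, SC- and IC-entailment of BUCQs are coNP-complete in data complexity.*

*Proof.* Let $d$ be the number of keys. In a witness, a shortest walk along keys from a constant never uses $R$ followed by $R^-$, because the witness is folded. By consistency, the walk follows a path in the graph of Definition 6, so its length is at most $d$. Each term has at most $d$ key successors. The skeleton therefore has $O(|\mathcal A|)$ atoms.

By Lemmas 1 and 5, non-entailment can be established by guessing a witness of polynomial size. By Proposition 1, (W1) is in NP. Given (W1), conditions (W2) and (W3) can be checked in polynomial time by folding and evaluating rewritings of bounded size.

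Hardness is Lemma 1 of [Cima et al., 2024], applied with predicates that do not occur in $\mathcal T$. This lower bound holds for every TBox. ∎

### 5.3 One cycle

With one cycle, skeletons can be arbitrarily large. However, their long paths only wind around that cycle, so each is described by one integer.

**Theorem 4.** *Let $G$ have rank at most 1. Let $\mathcal T$ extend $\mathcal T_G$ by DL-Lite$_\mathcal R$ axioms such that no role of $G$ occurs on the right-hand side of an inclusion. Then SC- and IC-entailment of BUCQs under $\mathcal T$ are decidable, and in coNEXPTIME in data complexity.*

*Proof (sketch).* A witness can be reduced to a small ABox together with polynomially many periodic paths of unknown lengths. Two terms are identified iff they have the same sort and are joined by a walk with winding number zero. This is a divisibility condition on linear polynomials in the lengths. ∎

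A similar link between congruence closure with one unary function and divisibility is known from rigid $E$-unification [Degtyarev et al., 1996].

## 6 Conclusions

A censor must take keys into account to resist linkage. Doing so makes skeptical CQE under epistemic dependencies undecidable in DL-Lite$_\mathcal F$ and DL-Lite$_\mathcal A$, even for acyclic policies. For one-to-one keys between disjoint sorts, the boundary lies exactly between one and two independent cycles in a component. Example 1 shows that a designer can sometimes reach the coNP case just by separating the value sorts of different identifiers.

Three questions remain open. The dichotomy does not cover all DL-Lite$_\mathcal A$ TBoxes, and in particular omits cyclic keys that are functional in only one direction. The reduction uses EDs with heads other than $\bot$, so it does not settle policies consisting only of denials. Finally, for rank 1 there is a gap between coNP and coNEXPTIME.

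## References

- M. Benedikt, P. Bourhis, L. Jachiet, M. Thomazo. Reasoning about disclosure in data integration in the presence of source constraints. *IJCAI*, 2019.
- J. Biskup, P. Bonatti. Controlled query evaluation for enforcing confidentiality in complete information systems. *Int. J. Inf. Sec.* 3(1), 2004.
- J. Biskup, T. Weibert. Keeping secrets in incomplete databases. *Int. J. Inf. Sec.* 7(3), 2008.
- A. Calì, D. Lembo, R. Rosati. On the decidability and complexity of query answering over inconsistent and incomplete databases. *PODS*, 2003.
- D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *J. Autom. Reasoning* 39(3), 2007.
- G. Cima, D. Lembo, L. Marconi, R. Rosati, D. F. Savo. Controlled query evaluation through epistemic dependencies. arXiv:2405.02458, 2024. Conference version: Enhancing controlled query evaluation through epistemic policies, *IJCAI*, 2024.
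- M. Console, M. Lenzerini. Epistemic integrity constraints for ontology-based data management. *AAAI*, 2020.
- B. Cuenca Grau, E. Kharlamov, E. V. Kostylev, D. Zheleznyakov. Controlled query evaluation for Datalog and OWL 2 profile ontologies. *IJCAI*, 2015.
- B. Cuenca Grau, E. V. Kostylev. Logical foundations of linked data anonymisation. *JAIR* 64, 2019.
- A. Degtyarev, Yu. Matiyasevich, A. Voronkov. Simultaneous rigid E-unification and related algorithmic problems. *LICS*, 1996.
- C. Dwork, P. Kanellakis, J. Mitchell. On the sequential nature of unification. *J. Logic Programming* 1(1), 1984.
- A. Lechner, J. Ouaknine, J. Worrell. On the complexity of linear arithmetic with divisibility. *LICS*, 2015.
- D. Lembo, R. Rosati, D. F. Savo. Revisiting controlled query evaluation in description logics. *IJCAI*, 2019.
- L. Lipshitz. The Diophantine problem for addition and divisibility. *Trans. AMS* 235, 1978.
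- A. Poggi, D. Lembo, D. Calvanese, G. De Giacomo, M. Lenzerini, R. Rosati. Linking data to ontologies. *J. Data Semantics* X, 2008.
- A. R. Smith III. Real-time language recognition by one-dimensional cellular automata. *JCSS* 6(3), 1972.
- J. R. Stallings. Topology of finite graphs. *Invent. Math.* 71, 1983.

## Appendix

### Auxiliary notions and results

The *completion* $\widehat B$ of a folded graph $B$ over a given alphabet is obtained by repeatedly giving a fresh $c$-neighbor to each vertex that does not read a letter $c$, inverse letters included. Every letter acts as a permutation of $\widehat B$. The new vertices carry no concepts and form trees hanging from $B$. Hence a reduced word that leads between two vertices of $B$ is read inside $B$.

**Proposition 4.** *Let $D$ be a folded $\Sigma$-graph, possibly infinite. Let $W$ be $D^\sharp$, with some of the vertices $o_y$ given one incoming $s$-edge from a fresh vertex.*

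1. *Every walk labeled $u_i$ in $W$ is the path encoding a $c_i$-edge.*
2. *For $\varphi\in\mathcal F\cup\{\tau\}$, we have $W\models\varphi^\sharp$ iff $D\models\varphi$.*

*Proof.* (1) The graph $W$ is folded. Contract all edges whose roles lie in $Y$. Each hub becomes a $g$-path of length $k$, and each encoded $c_j$-edge becomes a path $fg^{k+j}f$. A walk $g^{k+i}$ must lie in the middle of such a path. It can be preceded and followed by $f$ only if it covers the whole middle. So $i=j$, and the original walk starts with the first edge of the encoding path. As $W$ is folded, the walk is that path.

(2) The "if" direction is immediate. Conversely, by (1) and the placement of concepts and of $b$, a match of $\varphi^\sharp$ sends each used hub vertex to its namesake in some hub. Trimmed hubs are connected and $W$ is folded, so each trimmed hub is sent into a single hub. This defines a match of $\varphi$ in $D$. ∎

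### Proofs of theorems and lemmas

#### Proof of Lemma 3

**Only if.** Let $t_0\cdots t_m$ be an accepting helix of width $N$, with $n\mid N$ and $t_L=\checkmark$. Let $D$ be the disjoint union of two graphs.

- The *base* has vertices $z_0,\dots,z_{m+N}$. It has the edges $h(z_i,z_{i+1})$ for $i<m+N$, the edges $v_{t_i}(z_i,z_{i+N})$ for $i\le m$, and the atom $\mathsf{Acc}(z_L)$.
- The *probe* has vertices $r_0=b,r_1,\dots,r_m$ carrying $\mathsf{Mark}$. For each $i<m$, it has gadget (1) with $t=t_i$ and $t'=t_{i+1}$.

Put $x=z_0$. The graph $D$ is folded and satisfies (L1). The base satisfies (L2) by the definition of a helix. In the probe, $b$ has symbol $\triangleright$, no target of an $h$- or $v_t$-edge has a symbol, and $b\cdot v_\triangleright h^-$ is undefined. So (L2) holds there too. All active vertices lie in the probe, whose $e$-free components are paths with at most four edges and no $\mathsf{Acc}$. This gives (L3). The roots are exactly the $r_i$, and (L4) can be read off (1).

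Sending $z_i$ and $r_i$ to $i\bmod n$ extends to a homomorphism to $Z_n$, since $n\mid N$.

In $D/x$ we have $r_0\sim z_0$. If $r_i\sim z_i$ and $i<m$, then

$$p_i\sim z_i\cdot h=z_{i+1}=z_i\cdot v_{t_i}hv^-_{t_{i+1}}\sim p_i'.$$

Therefore $r_{i+1}=p'_i\cdot e\sim p_i\cdot e=p_i\sim z_{i+1}$. By induction, the classes of $z_N$ and $z_L$ give a match of $\tau$.

**If.** Let $D$ and $x$ be as in the statement. The query $\tau$ holds in the quotient of $D$ by *every* congruence containing $(b,x)$. We construct one such congruence explicitly.

*Step 1: blocks.* A *block* is a connected component of $D$ after the $e$-edges are removed. Let $P$ be the union of the blocks that contain an active vertex. By (L3), no vertex of $P$ carries $\mathsf{Acc}$. No edge leaves $P$.

Suppose that $x\in P$. Collapsing $P$ to one class then gives a congruence containing $(b,x)$ in which no class carries both concepts. This contradicts $\tau$. So the block $B$ of $x$ has no active vertex.

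By the table in (L4), a root reads only finitely many reduced $e$-free words, so its block is a tree. The nonempty words in question have the forms $h$, $v_t$, $v_th$ and $v_thv_{t'}^-$. None is the inverse of another, so a block contains at most one root. By (L1), the block of a root has at most one vertex for each row of the table.

*Step 2: successful checks.* Put $z_0=x$ and $r_0=b$. Say that check $i$ *succeeds* if, for some $t,t'$, the following hold in $D$, with all terms defined:

$$z_i\cdot h=z_i\cdot v_thv_{t'}^-,\qquad r_i\cdot he=r_i\cdot h,\qquad r_i\text{ reads }v_thv_{t'}^-e.$$

In that case put $z_{i+1}=z_i\cdot h$ and $r_{i+1}=r_i\cdot v_thv_{t'}^-e$. The latter is again a root.

The vertex $r_{i+1}$ determines $r_i$, as the root in the block of $r_{i+1}\cdot e^-$. Since $b$ does not read $e^-$, the $r_i$ are distinct. As $D$ is finite, some first check $m$ fails. For $i\le m$, let $C_i$ be the block of $r_i$. Write $p_i=r_i\cdot h$ and $p_i'=r_i\cdot v_thv_{t'}^-$ when these exist.

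If $m\ge1$, each $z_i$ with $i\le m$ has a unique symbol $t_i$. The vertices $y_i=z_i\cdot v_{t_i}$ satisfy

$$y_{i+1}=y_i\cdot h\qquad(i<m).\tag{2}$$

Also $t_0=\triangleright$ by (L2a), since $z_0$ and $b$ have the same symbol. So $z_0$ has no incoming $h$-edge. As $h$ is injective, $z_0,\dots,z_m$ are distinct.

*Step 3: a congruence.* Complete $B$ over $\Sigma\setminus\{e\}$, and let $U=B\cup C_0\cup\dots\cup C_m$. Define $\pi:U\to\widehat B$ as the identity on $B$, and by $\pi(r_i\cdot w)=z_i\cdot w$ on the tree $C_i$. Let $\sim$ be the kernel of $\pi$, extended by the identity outside $U$. It contains $(b,x)$. It satisfies the congruence condition for all letters other than $e$ and $e^-$, because $U$ is a union of blocks and $\widehat B$ is folded.

We claim that neither $\pi(p_m)$ nor $\pi(p'_m)$ equals a vertex $z_i$ with $1\le i\le m$.

- If $\pi(p_m)=z_i$, then $z_m\cdot h=z_{i-1}\cdot h$. So $z_m=z_{i-1}$, a contradiction.
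- If $\pi(p'_m)=z_i$, the reduced word $v_thv_{t'}^-$ leads from $z_m$ to $z_i$ inside $B$. By (L1) and (2), $y_m\cdot h=y_i=y_{i-1}\cdot h$. Thus $y_m=y_{i-1}$. By (L1) the two incoming edges have the same role, so again $z_m=z_{i-1}$.

By (L4), the only vertices of $U$ that can read $e$ are the $p_i$ and $p_i'$. The only ones that can read $e^-$ are the $p_i$ and $r_1,\dots,r_m$.

Consider the class of $z_{i+1}$, for $i<m$. By the claim, its vertices reading $e$ are exactly $p_i$ and $p'_i$, with successors $p_i\sim r_{i+1}$. Its vertices reading $e^-$ are exactly $p_i$ and $r_{i+1}$, with predecessors $p_i\sim p'_i$. So $\sim$ is a congruence unless $p_m\sim p_m'$ and both read $e$.

In that remaining case, let $w=p_m\cdot e$ and $r'=p'_m\cdot e$. The reduced word $v_thv_{t'}^-h^-$ labels a closed walk at $z_m$ in $\widehat B$, hence in $B$. Since check $m$ fails, $w\ne p_m$. Also $r'\ne p_m$, since $r'$ is a root.

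Every vertex of $U$ other than $p_m$ that reads $e^-$ has its predecessor in a block $C_i$ with $i<m$. Hence $w,r'\notin U$. Add the class $\{w,r'\}$ to $\sim$. By (L4), the only letter that both vertices read is $e^-$, and it leads to $p_m\sim p'_m$. We now have a congruence in all cases.

*Step 4: the helix.* The quotient by $\sim$ satisfies $\tau$. By (L3), a class carrying both concepts is neither a singleton nor $\{w,r'\}$. So it is a fiber of $\pi$. Within $U$, only the $r_i$ can carry $\mathsf{Mark}$, and only vertices of $B$ can carry $\mathsf{Acc}$. Hence some $z_L$ with $L\le m$ carries $\mathsf{Acc}$.

The first two atoms of $\tau$ similarly give $z_0\cdot v_\triangleright=z_N$ for some $N\le m$. This holds in $\widehat B$, hence in $B$. Condition (L2c) excludes $N=0$. So $m\ge1$, the symbols $t_0,\dots,t_m$ exist, and $t_L=\checkmark$.

By (L2c), $t_N=\#$ and $t_{N-1}=0$, so $N\ge2$. By (L2b), $\triangleright$ occurs only at position 0, and $t_1=\dots=t_{N-1}=0$. By (2), $y_i=z_{i+N}$ whenever $i+N\le m$. Now (L2d) gives the recurrence, so $t_0\cdots t_m$ is an accepting helix of width $N$.

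Finally, the homomorphism to $Z_n$ sends $z_N=z_0\cdot h^N$ to $N$, and sends $z_N=z_0\cdot v_\triangleright$ to $0$. Thus $n\mid N$. ∎

#### Proof of Lemma 4

The inclusions of $\mathcal T$ derive only sort atoms, which do not occur in $\mathcal P$ or $q$. By Proposition 1, we may therefore disregard sort atoms and evaluate bodies directly in folds.

**If.** Given $D$ and $x$, let $D'=D^\sharp\cup\{s(a,o_x)\}$, where all terms other than $a$ and $b$ are nulls. This ABox is folded and maps to $\mathcal A_n$, so (W1) holds. By Proposition 4 it satisfies no body of $\mathcal P$, so (W2) holds.

In $\mathit{fold}(D'\cup q)$, the vertex $o_x$ is identified with $b$. If $o_y$ and $o_z$ are identified, then so are their entire hubs and the corresponding attached paths. So "$o_y$ and $o_z$ are identified" is a congruence of $D$ containing $(b,x)$. Consequently $(D/x)^\sharp$ maps to $\mathit{fold}(D'\cup q)$, which therefore satisfies $\tau^\sharp$. This gives (W3).

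**Only if.** Let $D'$ be a witness. It is safe and $D'\cup q$ is not, so $\mathcal T\cup D'\not\models q$. By (W2), $D'$ satisfies no $\varphi^\sharp$ with $\varphi\in\mathcal F$. The only heads are $q$ and $\bot$, so (W3) gives $\mathit{fold}(D'\cup q)\models\tau^\sharp$.

By (W1), there is a homomorphism $\mu:D'\to\mathcal A_n$. Add $b$ as an isolated vertex if it is absent. A *piece* is a connected component of the part of $D'$ that $\mu$ sends to hub vertices and hub edges. By Proposition 2(2), each piece embeds in one hub.

Define a $\Sigma$-graph $D$ whose vertices are the pieces. A piece carries the concepts of its members. There is an edge $c_i(X,X')$ if a walk labeled $u_i$ leads from $X$ to $X'$. The distinguished vertex is the piece of $b$. Let $x$ be the piece of the $s$-successor of $a$, or the piece of $b$ if there is no such successor.

By Proposition 4(1), a walk labeled $u_i$ starts over $\alpha_i$ and ends over $\omega_i$. A piece has at most one vertex over each of these, so $D$ is folded. The map $\mu$ induces a homomorphism $D\to Z_n$ that sends $b$ and $x$ to $0$.

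Since a piece is connected, it contains the subtree spanned by any of its vertices. Hence $D\models\varphi$ would imply $D'\models\varphi^\sharp$. So $D$ is legal.

It remains to show that $D/x\models\tau$. Let $Q$ be the completion of $D/x$ over $\Sigma$. Let $W$ be $Q^\sharp$ with a fresh $s$-predecessor for every $o_y$, that of $b$ being $a$. We map $D'$ to $W$ as follows.

- Each piece goes into the hub of its class.
- A vertex over $a$ occurs only as the source of one $s$-edge. It goes to the $s$-predecessor of the image of its successor. This sends $a$ to $a$, because $x$ and $b$ are identified.
- Each remaining component is a segment of the interior of an encoding path, by Proposition 2(2). If it is attached to pieces at both ends, it encodes an edge of $D$ and goes to the corresponding path. If it is attached at one end, it goes along the appropriate path at that hub, which exists because $Q$ is complete. Otherwise it goes into any path with the same label.

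This map preserves atoms and fixes $a$ and $b$. Since $W$ is folded and contains $q$, the map factors through $\mathit{fold}(D'\cup q)$. Thus $W\models\tau^\sharp$, and $Q\models\tau$ by Proposition 4(2).

Both variables of $\tau$ carry concepts, so they are matched in $D/x$. Completion adds no edges between old vertices. Hence $D/x\models\tau$. ∎

#### Proof of Theorem 4

The existential theory of the integers with addition, order and divisibility is decidable [Lipshitz, 1978] and in NEXPTIME [Lechner et al., 2015]. We describe a nondeterministic procedure that can output a true sentence of this theory iff a witness exists. The procedure is effective in the whole input, and takes polynomial time in $|\mathcal A|$ when the rest is fixed. This implies the theorem.

*Step 1: the shape of a witness.* Start with a witness $D_0\cup\mathit{sk}(D)$ from Lemma 5. Call its constants and the terms of $D_0$ *named*, and let $\nu$ be their number. Repeatedly delete unnamed leaves together with their edges. A walk through a leaf must backtrack, so by Proposition 2(1) these deletions preserve $(\ast)$. We still have a witness.

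Consider the graph formed by its atoms outside $D_0$. Sending each term to its sort maps this graph to $G$. By Proposition 2(2), each component has at most one cycle. Each component contains a named term, and all leaves are named. So at most $\nu$ vertices have degree at least 3. The graph is therefore a union of at most $2\nu$ paths whose inner vertices are unnamed and have degree 2.

Each path projects to a reduced walk in $G$. Its label has the form $w\gamma^nw'$, where $w$ and $w'$ have length at most $2|G|$, and $\gamma$ labels a simple cycle of $G$ if $n>0$.

Let $\ell$ bound the lengths of the bodies and heads in $\mathcal P$. Add to $D_0$ the portions labeled $w$ and $w'$, and add the whole path if $n\le2\ell$. The witness now has the form $D(\vec n)$: an ABox $D_1\supseteq D_0$ of polynomial size, together with polynomially many paths labeled $\gamma_j^{n_j}$. These paths have specified endpoints, fresh inner nulls, and exponents $n_j>2\ell$.

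The procedure guesses $D_1$, the words $\gamma_j$ and the endpoints. It keeps the $n_j$ as variables, constrained by $n_j>2\ell$. We call the endpoints and the terms of $D_1$ *explicit*.

*Step 2: condition (W1).* No inclusion generates an atom with a role of $G$. So the paths can only map into $\mathit{fold}(\mathcal A)$. Guess the images of their endpoints there. Verify in NP, by Proposition 1(3), that these images are compatible with a match of $D_1$ in the canonical model.

The word $\gamma_j$ acts on $\mathit{fold}(\mathcal A)$ as a partial injection. Hence the exponents that connect the two chosen images form the empty set, a singleton or a residue class. This set is computable in polynomial time. Add the corresponding constraint on $n_j$.

*Step 3: foldedness and (W2).* Whether $D(\vec n)$ is folded does not depend on $\vec n$. Neither does the set of BCQs with at most $\ell$ atoms that it satisfies. Indeed, a connected part of a match lies either within distance $\ell$ of an explicit term or inside one periodic path, and the available patterns of both kinds are the same for all $n_j>2\ell$.

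Given (W1), Proposition 1(2) therefore lets us check foldedness and (W2) by setting every $n_j=2\ell+1$ and evaluating the rewritings of the ground bodies and heads.

*Step 4: condition (W3).* For each disjunct $q_i\in\mathit{Cons}(\mathcal A)$, guess a sequence of distinct ground EDs in which only the last head lies outside $\mathit{Cons}(\mathcal A)$. Define $X_{ij}$ as in Lemma 5. For each body, guess a disjunct of its rewriting, and assign its atoms to atoms of $D_1\cup X_{ij}$ with the same predicates. By the choice of $D_0$, such guesses suffice for the witness of Step 1.

An assignment is a match in $\mathit{fold}(D(\vec n)\cup X_{ij})$ iff certain pairs $u,u'$ of terms are identified, each term being explicit or a term of $X_{ij}$. It remains to express this for $u\ne u'$.

Choose one role on each cycle of $G$. The *weight* of a walk is the number of forward traversals of chosen roles minus the number of backward traversals. A walk in $G$ has a label that cancels to the empty word iff it is closed and has weight zero. By Proposition 2(1), $u$ and $u'$ are therefore identified iff they have the same sort and are joined by a walk of weight zero along key atoms.

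In the graph of key atoms of $D(\vec n)\cup X_{ij}$, regard each periodic path as a single edge whose weight is plus or minus its exponent. Reject the guess unless $u$ and $u'$ have the same sort and lie in one component. Choose a spanning tree of that component. Let $\lambda_0(\vec n)$ be the weight of the tree path from $u$ to $u'$, and let $\lambda_1(\vec n),\dots,\lambda_r(\vec n)$ be the weights of the fundamental cycles. All these are linear polynomials.

The weights of the walks from $u$ to $u'$ form the set $\lambda_0+\lambda_1\mathbb Z+\dots+\lambda_r\mathbb Z$. So the required condition is

$$\exists y_1,\dots,y_r\ \Big(\lambda_0(\vec n)=y_1+\dots+y_r\ \wedge\ \bigwedge_{k=1}^r\lambda_k(\vec n)\mid y_k\Big).$$

The procedure outputs the existential closure of the conjunction of all constraints. Every solution makes $D(\vec n)$ a witness. Conversely, if a witness exists, Step 1 provides guesses for which there is a solution. Lemma 1 completes the proof. ∎
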